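\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\cvx}{\mathtt{cvx}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Duality for Restricted Convex Potentials via a Sublinear Functional\\ with Application to Sharp 2-Wasserstein Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Taghvaei and Jalali on the 2-Wasserstein distance with potentials restricted to a cone of convex functions. The theorem consists of a duality formula, a moment-matching criterion, and an approximability bound. We observe that the restricted optimal value is a sublinear function of the random vector fed to the conjugate potential. A linear functional supporting it is an optimal transport map, and all three statements follow from this map. The proof uses no compactness argument, minimax theorem, Kantorovich duality, or Brenier theorem. It also replaces compact supports by finite second moments and improves the approximability bound to one with an optimal constant.
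\end{abstract}

\section{Introduction}
Many learning procedures estimate a Wasserstein distance by solving the dual transport problem over a tractable family of functions. For the quadratic cost, the natural families consist of convex potentials. The restriction changes the value of the problem, so one needs to know what the new value measures, which distributions it separates, and how far it is from the exact distance.

Taghvaei and Jalali \cite{TJ} introduced such a restricted distance $\W_{2,\F}$. Their strongest result about it, \cite[Theorem~3.6]{TJ}, answers all three questions when the family $\F$ is a convex cone, and we refer to it as their main theorem. Its proof draws on the theory built in their Appendix~C: Fenchel--Rockafellar duality between continuous functions and Radon measures on a compact product space, a specialization to the quadratic cost, and a restricted Brenier theorem.

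\subsection{This Paper}
We prove the whole theorem directly from the definition of $\W_{2,\F}$.

\paragraph{Methodology:} We look for a map in the Hilbert space $L^2(\nu;\R^d)$ instead of a coupling in a space of measures. The two axioms of a cone, closure under sums and under positive multiples, become the two axioms of a sublinear functional on this space. The Hahn--Banach theorem then produces the map; see Section~\ref{sec:method}.

\paragraph{Theoretical Properties:} Section~\ref{sec:conic} states the main theorem in the strengthened form that the argument gives. Section~\ref{sec:map}, on which the main theorem does not depend, relates our map to the approximate map of \cite{TJ} and treats its moment-matching property for non-conic families.

\medskip
Section~\ref{sec:prior} compares the argument with earlier ones and credits its ingredients. Proofs are collected in the appendix. Appendices~\ref{app:map} and~\ref{app:main} form the complete proof of the main theorem.

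\subsection{Background on Convexity and Optimal Transport}
Let $q(x)=\frac12\|x\|_2^2$ and write $\mu(f)=\int f\ud\mu$. Let $\Ptwo$ be the set of Borel probability measures on $\R^d$ with $\mu(q)<\infty$, and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. In the normalization of \cite{TJ},
\[
\W_2^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int q(x-y)\ud\pi(x,y).
\]
Let $\cvx(\R^d)$ be the set of proper lower semicontinuous convex functions $f:\R^d\to(-\infty,+\infty]$. Each has an affine minorant, so $\mu(f)\in(-\infty,+\infty]$ is well defined for $\mu\in\Ptwo$. The definition $f^\star(y)=\sup_x[\ip xy-f(x)]$ gives Young's inequality
\[
f(x)+f^\star(y)\ge\ip xy,\qquad\text{with equality if and only if } y\in\partial f(x).
\]
Beyond basic integration theory, we use three textbook facts.
\begin{itemize}
\item[(F1)] If $f\in\cvx(\R^d)$, then $f^\star\in\cvx(\R^d)$ and $f^{\star\star}=f$ \cite[Theorem~12.2]{Roc70}.
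\item[(F2)] Let $H$ be a real Hilbert space, and let $p:H\to\R$ be sublinear (subadditive and positively homogeneous) and bounded above on the unit ball. For each $Y\in H$ there is $T\in H$ such that $\ip TZ_H\le p(Z)$ for all $Z\in H$, with equality at $Z=Y$. Indeed, Hahn--Banach extends $tY\mapsto tp(Y)$ to a linear functional below $p$. This functional is bounded, so it is the inner product with some $T$ \cite[Theorems~1.1 and~5.5]{Bre}.
\item[(F3)] $\W_2$ satisfies the triangle inequality on $\Ptwo$ \cite[Theorem~7.3]{Vil}. This is needed only for the approximability bound.
\end{itemize}

\section{Proposed Methodology}\label{sec:method}
For $\F\subset\cvx(\R^d)$ and $\mu,\nu\in\Ptwo$, the restricted distance is defined by
\begin{equation}\label{eq:def}
\W_{2,\F}^2(\mu,\nu)=\mu(q)+\nu(q)-\inf_{f\in\F}J(f),\qquad J(f)=\mu(f)+\nu(f^\star).
\end{equation}
We call $\F$ a \emph{convex cone} if $f+g\in\F$ and $tf\in\F$ whenever $f,g\in\F$ and $t>0$. For a probability measure $\lambda$, we write $\lambda\preceq_\F\mu$ if $\lambda(f)\le\mu(f)$ for all $f\in\F$. When $q\in\F$, this forces $\lambda\in\Ptwo$.

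Let $H=L^2(\nu;\R^d)$, which contains the identity map $\Id$. In \eqref{eq:def} the conjugate $f^\star$ is evaluated at $y$. We evaluate it at $Z(y)$ instead, for an arbitrary $Z\in H$:
\begin{equation}\label{eq:p}
p(Z)=\inf_{f\in\F}\Bigl[\mu(f)+\int f^\star(Z(y))\ud\nu(y)\Bigr].
\end{equation}
Thus $p(\Id)=\inf_\F J$. When $\F$ is a cone, $p$ is sublinear, and applying (F2) at $\Id$ gives the following result. Its proof is in Appendix~\ref{app:map}.

\begin{theorem}\label{thm:map}
Let $\F\subset\cvx(\R^d)$ be a convex cone containing $q$, and let $\mu,\nu\in\Ptwo$. There is $T\in L^2(\nu;\R^d)$ such that
\[
T\#\nu\preceq_\F\mu\qquad\text{and}\qquad\int\ip{T(y)}{y}\ud\nu(y)=\inf_{f\in\F}J(f).
\]
\end{theorem}

The measures may have atoms, the cone need not be closed or finitely parametrized, and $J$ need not have a minimizer.

\section{Theoretical Properties}
\subsection{Conic Restrictions}\label{sec:conic}
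Let $\nabla\F\#\mu$ be the set of all measures $S\#\mu$, where $S$ is measurable and, for some $f\in\F$, satisfies $S(x)\in\partial f(x)$ for $\mu$-almost every $x$. We can now state the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\F\subset\cvx(\R^d)$ be a convex cone containing $q$, and let $\mu,\nu\in\Ptwo$.
\begin{enumerate}[(i)]
\item Duality:
\begin{equation}\label{eq:duality}
\W_{2,\F}^2(\mu,\nu)=\min_{\lambda\preceq_\F\mu}\bigl[\W_2^2(\lambda,\nu)+\mu(q)-\lambda(q)\bigr]\ \ge\ \inf_{\lambda\preceq_\F\mu}\W_2^2(\lambda,\nu).
\end{equation}
The minimum is attained at $\lambda=T\#\nu$, with $T$ as in Theorem~\ref{thm:map}.
\item Moment matching: $\W_{2,\F}(\mu,\nu)=0$ if and only if $\nu\preceq_\F\mu$ and $\nu(q)=\mu(q)$.
\item Approximability: with $\epsilon=\inf_{\rho\in\nabla\F\#\mu}\W_2(\rho,\nu)$,
\begin{equation}\label{eq:approx}
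\W_{2,\F}(\mu,\nu)\le\W_2(\mu,\nu)\le\W_{2,\F}(\mu,\nu)+2\epsilon\le\bigl(2\W_{2,\F}^2(\mu,\nu)+2\epsilon^2\bigr)^{1/2}+\epsilon.
\end{equation}
In particular, $\W_{2,\F}(\mu,\nu)=\W_2(\mu,\nu)$ when $\nu\in\nabla\F\#\mu$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~3.6]{TJ}, which assumes compact supports, has an infimum in place of the minimum, and bounds $\W_2$ by the last expression in \eqref{eq:approx}.

\begin{example}
The constant in the term $2\epsilon$ cannot be lowered. Take $d=1$, $\F=\{tq:t\ge0\}$, $\mu=\delta_1$ and $\nu=\delta_{-1}$. Then $\W_{2,\F}(\mu,\nu)=0$ by (ii). Also $\nabla\F\#\mu=\{\delta_t:t\ge0\}$, so $\epsilon=1/\sqrt2$, while $\W_2(\mu,\nu)=\sqrt2=2\epsilon$.
\end{example}

\begin{remark}
One may prefer to define the potentials, and take their conjugates, on a closed convex set $\X$ with $\mu(\X)=1$. The same proof applies after extending the potentials by $+\infty$. The hypothesis $q\in\F$ is used only to get $p(Z)\le\mu(q)+\frac12\|Z\|_H^2$ and to get $\lambda(q)\le\mu(q)$ for $\lambda\preceq_\F\mu$. The extension of $q|_\X$ gives both.
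\end{remark}

\subsection{Approximate Transport Map}\label{sec:map}
In the setting of Theorem~\ref{thm:map}, suppose that $\bar f$ minimizes $J$ over $\F$. Then
\[
\int\ip{T(y)}y\ud\nu(y)=\mu(\bar f)+\nu(\bar f^\star)\ge\int\bigl[\bar f(T(y))+\bar f^\star(y)\bigr]\ud\nu(y).
\]
So Young's inequality is an equality $\nu$-almost everywhere, that is, $T(y)\in\partial\bar f^\star(y)$. Hence $T$ coincides with the approximate transport map $\nabla\bar f^\star$ of \cite{TJ} whenever the latter is defined.

For a parametrized family that need not be a cone, \cite[Theorem~3.5]{TJ} asserts that $\nabla\bar f^\star$ matches the moments tangent to the family. For completeness, Appendix~\ref{app:tangent} proves this by the classical envelope argument \cite{Dan}. That argument is also the one in \cite{TJ}, but only one of its two inequalities is needed.

\begin{proposition}\label{prop:tangent}
Let $\X\subset\R^d$ be closed and convex, and let $\mu,\nu\in\Ptwo$ with $\mu(\X)=1$. For $\theta\in\Theta\subset\R^M$, let $f(\cdot;\theta):\X\to\R$ be convex and lower semicontinuous, with conjugate taken over $\X$. Let $\bar\theta$ be an interior minimizer of $\theta\mapsto J(f(\cdot;\theta))$ with finite value, and suppose that $T_\F=\nabla f^\star(\cdot;\bar\theta)$ is defined $\nu$-almost everywhere. If $\nabla_\theta f$ exists and is bounded and jointly continuous on $\X\times U$ for a neighborhood $U$ of $\bar\theta$, then
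\[
\mu(g)=\nu(g\circ T_\F)\qquad\text{for all } g\in\operatorname{span}\{\partial_{\theta_m}f(\cdot;\bar\theta):1\le m\le M\}.
\]
\end{proposition}

Joint continuity holds for networks with $C^1$ activations. Read literally, Assumption~1 of \cite{TJ} asks only for continuity in $x$, and the next example shows that this is not enough.

\begin{example}
Let $\X=[-1,1]$, $\mu=\delta_1$ and $\nu=\delta_0$. Choose $\varphi\in C_c^\infty(\R)$ with $\varphi(0)=0$, $\varphi'(0)\ne0$ and $\varphi''\ge-1$. Then choose $s$ with $c:=-s^2/2-\varphi(s)>0$. The function
\[
f(x;\theta)=\tfrac12x^2+\tfrac c2\theta x+|\theta|\,\varphi\bigl(x/\sqrt{|\theta|}\bigr),
\]
whose last term is read as $0$ at $\theta=0$, is convex in $x$. For fixed $x$ that term vanishes for all small $\theta$, so $\partial_\theta f(x;0)=cx/2$. For $\theta\neq0$ and $v=x/\sqrt{|\theta|}$, we have $\partial_\theta f=cx/2+\operatorname{sgn}(\theta)[\varphi(v)-v\varphi'(v)/2]$. Thus $\partial_\theta f$ exists everywhere, is bounded, and is continuous in $x$. For small $\theta$,
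\[
J(f(\cdot;\theta))\ge f(1;\theta)-f\bigl(s\sqrt{|\theta|};\theta\bigr)=\tfrac12+\tfrac c2\theta+c|\theta|-\tfrac c2s\theta\sqrt{|\theta|}\ge\tfrac12=J(f(\cdot;0)).
\]
So $\bar\theta=0$ is an interior minimizer on a small interval $\Theta$, and $T_\F(0)=0$. Yet $g(x)=cx/2$ has $\mu(g)=c/2$ and $\nu(g\circ T_\F)=0$.
\end{example}

\section{Prior Art}\label{sec:prior}

\paragraph{Duality on Spaces of Measures.}
The original proof runs through Theorems~C.6, C.8 and~C.9 of \cite{TJ}. It introduces a second potential, checks a constraint qualification, computes two conjugate functionals on Radon measures, and then eliminates the second potential. Kim and Ruan \cite{KR} prove a closely related duality for projections in general stochastic orders. They too apply Fenchel--Rockafellar duality on spaces of continuous functions, and they need a separate development for noncompact domains. These results allow general costs and nonconvex test functions, which our method does not address and Theorem~\ref{thm:main} does not require.

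One could also exchange the infimum over potentials with a supremum over couplings or maps by a minimax theorem \cite{Sion}. In addition to that theorem, this needs a compactness or coercivity argument, a semicontinuity check, and the identification of the inner supremum with $\nu(f^\star)$. Only the last step has a counterpart in our proof.

\paragraph{Weak Optimal Transport.}
For the cone of all convex functions, Gozlan and Juillet \cite{GJ} show that the projection on the right of \eqref{eq:duality} is the image of $\nu$ under a map, with no density assumption. The sufficiency of maps in that setting is therefore known. Pramenkovi\'c \cite{Pra} characterizes when dual potentials can be restricted to convex functions and to certain other cones. Both works start from a duality theorem for weak transport costs; see \cite{BBP} for a general version. We assume no transport duality.

\paragraph{Support Functions.}
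The ingredients of our proof are classical. When $\F$ is a single ray, \eqref{eq:p} is a version of the Amemiya formula for the Orlicz norm \cite{HM} and of the formula for the support function of a sublevel set \cite[Theorem~13.5]{Roc70}. Applying Hahn--Banach to a sublinear integral functional in a marginal problem goes back to Strassen \cite{Str}. The last step of Appendix~\ref{app:map} is an elementary case of Rockafellar's conjugacy of integral functionals \cite{Roc68}, which we prove directly.

For the convex order, the view of random vectors as supporting directions appears in Ekeland and Schachermayer \cite{ES}. Bourne, Gallou\"et, M\'erigot and Natale \cite[Proposition~3.5]{BGMN} show, in the semi-discrete setting, that the maximal correlation is the support function of the set of dominated vectors. Related characterizations of the convex order are in \cite{WZ,AP}. In these transport works the functional is defined by a supremum over couplings. Our contribution is to start from the infimum \eqref{eq:p}, whose sublinearity is immediate for every cone, and to obtain the duality from it. We have not found this proof, or the sharp bound in \eqref{eq:approx}, in the literature.

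\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:map}}\label{app:map}
Integrating Young's inequality $f(x)+f^\star(Z(y))\ge\ip x{Z(y)}$ against $\mu\otimes\nu$ bounds \eqref{eq:p} from below, and choosing $f=q=q^\star$ bounds it from above:
\[
\Bigl\langle\int x\ud\mu,\int Z\ud\nu\Bigr\rangle\le p(Z)\le\mu(q)+\tfrac12\|Z\|_H^2.
\]
So $p$ is finite, and bounded above on the unit ball. For $f,g\in\F$, $a,b\in\R^d$ and $t>0$, the definition of the conjugate gives
\[
(tf)^\star(ta)=tf^\star(a),\qquad(f+g)^\star(a+b)\le f^\star(a)+g^\star(b).
\]
Since $t\F=\F$ and $\F+\F\subset\F$, it follows that $p(tZ)=tp(Z)$ and $p(Z+Z')\le p(Z)+p(Z')$. By (F2), there is $T\in H$ with $\ip T\Id_H=p(\Id)=\inf_\F J$ and
\begin{equation}\label{eq:support}
\ip TZ_H\le\mu(f)+\int f^\star(Z)\ud\nu\qquad\text{for all } Z\in H,\ f\in\F.
\end{equation}

It remains to show that $\nu(f\circ T)\le\mu(f)$ for each $f\in\F$. Choose a sequence $(z_k,f^\star(z_k))$ that is dense in the graph $\{(z,f^\star(z)):f^\star(z)<\infty\}\subset\R^{d+1}$, and put $\ell_k(x)=\ip x{z_k}-f^\star(z_k)$. Then $\sup_k\ell_k=f^{\star\star}=f$ by (F1). Let $Z_n(y)=z_k$, where $k$ is the first index in $\{1,\dots,n\}$ that maximizes $\ell_k(T(y))$. This map is measurable and takes finitely many values, so \eqref{eq:support} gives
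\[
\int\max_{k\le n}\ell_k(T(y))\ud\nu(y)=\ip T{Z_n}_H-\int f^\star(Z_n)\ud\nu\le\mu(f).
\]
The integrands on the left increase to $f\circ T$, and the first one is integrable. Monotone convergence gives $\nu(f\circ T)\le\mu(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{enumerate}[(i)]
\item Let $\lambda\preceq_\F\mu$ and $\pi\in\Pi(\lambda,\nu)$. For every $f\in\F$, Young's inequality gives $\int\ip xy\ud\pi\le\lambda(f)+\nu(f^\star)\le J(f)$. Hence
\begin{equation}\label{eq:weak}
\W_{2,\F}^2(\mu,\nu)\le\mu(q)+\nu(q)-\int\ip xy\ud\pi=\int q(x-y)\ud\pi+\bigl[\mu(q)-\lambda(q)\bigr].
\end{equation}
By Theorem~\ref{thm:map}, the pair $\lambda=T\#\nu$, $\pi=(T,\Id)\#\nu$ is admissible and gives equality. Minimizing over $\pi$ and $\lambda$ proves the identity in \eqref{eq:duality} and its attainment. The inequality in \eqref{eq:duality} holds because $\lambda(q)\le\mu(q)$.

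\item If $\nu\preceq_\F\mu$ and $\nu(q)=\mu(q)$, take $\lambda=\nu$ in \eqref{eq:duality}. For the converse, the equality case of \eqref{eq:weak} reads
\[
\W_{2,\F}^2(\mu,\nu)=\tfrac12\|T-\Id\|_H^2+\bigl[\mu(q)-(T\#\nu)(q)\bigr],
\]
and both terms are nonnegative. If their sum is zero, then $T=\Id$ in $H$. Therefore $\nu=T\#\nu\preceq_\F\mu$ and $\nu(q)=\mu(q)$.

\item Taking $\lambda=\mu$ in \eqref{eq:duality} gives the first inequality. For the second, let $\rho=S\#\mu$, where $f\in\F$ and $S(x)\in\partial f(x)$ for $\mu$-almost every $x$. Put $\delta=\W_2(\rho,\nu)$. We may assume $\rho\in\Ptwo$, since otherwise $\delta=\infty$. Equality in Young's inequality gives $\mu(f)+\rho(f^\star)=\int\ip x{S(x)}\ud\mu$, so by \eqref{eq:def},
\[
\W_{2,\F}^2(\mu,\rho)\ge\int q(x-S(x))\ud\mu(x)\ge\W_2^2(\mu,\rho).
\]
Let $\lambda$ attain the minimum in \eqref{eq:duality} for the pair $(\mu,\nu)$, and put $c=\mu(q)-\lambda(q)\ge0$. The same $\lambda$ is admissible for the pair $(\mu,\rho)$. By (F3) and the triangle inequality in $\R^2$,
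\[
\W_2(\mu,\rho)\le\W_{2,\F}(\mu,\rho)\le\bigl[(\W_2(\lambda,\nu)+\delta)^2+c\bigr]^{1/2}\le\W_{2,\F}(\mu,\nu)+\delta.
\]
Thus $\W_2(\mu,\nu)\le\W_2(\mu,\rho)+\delta\le\W_{2,\F}(\mu,\nu)+2\delta$, and we take the infimum over $\rho$. The third inequality in \eqref{eq:approx} is $a+\epsilon\le(2a^2+2\epsilon^2)^{1/2}$ with $a=\W_{2,\F}(\mu,\nu)$. \qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:tangent}}\label{app:tangent}
Let $L$ bound $\|\nabla_\theta f\|_2$ on $\X\times U$. Fix a unit vector $u\in\R^M$, and put $f_t=f(\cdot;\bar\theta+tu)$ and $g=\ip u{\nabla_\theta f(\cdot;\bar\theta)}$. For small $t>0$ we have $|f_t-f_0|\le Lt$ on $\X$. Hence $|f_t^\star-f_0^\star|\le Lt$ wherever $f_0^\star$ is finite.

Fix $y$ at which $f_0^\star$ is differentiable, and choose $x_t\in\X$ with $f_t^\star(y)\le\ip{x_t}y-f_t(x_t)+t^2$. For $h\in\R^d$ and $s>0$,
\[
f_0^\star(y+sh)\ge\ip{x_t}{y+sh}-f_0(x_t)\ge f_0^\star(y)+s\ip{x_t}h-2Lt-t^2.
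\]
Letting $t\downarrow0$ and then $s\downarrow0$ gives $\limsup_{t\downarrow0}\ip{x_t}h\le\ip{T_\F(y)}h$ for every $h$. So $x_t\to T_\F(y)$, and this limit lies in $\X$. By the mean value theorem and joint continuity,
\[
f_t^\star(y)-f_0^\star(y)\le f_0(x_t)-f_t(x_t)+t^2=-t\,g(T_\F(y))+o(t).
\]
The difference quotients of $f_t$ and $f_t^\star$ are bounded by $L$. The minimality of $\bar\theta$ and Fatou's lemma therefore give
\[
0\le\limsup_{t\downarrow0}\frac{J(f_t)-J(f_0)}t\le\mu(g)-\nu(g\circ T_\F).
\]
Replacing $u$ by $-u$ gives equality. \qed

\end{document}
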